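# Instance-Optimal Filtering of Payload-Carrying Events for Timed and Untimed Pattern Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *filter* sits between a sensor and a remote monitor, and withholds events that belong to no match of a pattern. Waga and Hasuo build such filters around a FIFO buffer of $N$ events. We determine the least traffic that a buffer of this size permits. We assume that each event carries a *payload*, which the pattern ignores and which the monitor must receive if the event is in a match. A filter that keeps its oldest undecided events, and thus may send out of order, is optimal for every pattern and on every input. No error-free protocol with the same payload memory sends less payload information, even with coding, randomization and feedback. Against this optimum, the worst-case ratio of the Waga–Hasuo filter for trim NFAs is exactly $2N-1$, and that of the best FIFO filter is exactly $N$. For an NFA with $s$ states, the optimal filter needs at most $(N+1)^s$ control states; for timed patterns we do not bound its control memory. When $k\le N$ streams share the buffer and control memory is unrestricted, the best competitive ratio is exactly $1+\frac12+\dots+\frac1k$.

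## I. Introduction

### A. Filtering for Remote Monitoring

In many embedded systems, events are observed in one place and analyzed in another, and the link between the two is slow. If the analysis is pattern matching, only events inside a match need to cross the link. The difficulty is that the sensor has little storage. It must often let go of an event before it knows whether a match will contain it.

Waga and Hasuo [1] address this with a Moore machine $\mathcal M_{\mathcal A,N}$, built from a pattern automaton $\mathcal A$ and a buffer size $N$. Each event travels through a FIFO buffer and is *passed* or *masked* on leaving it. They prove that no match is lost, and that for finite untimed patterns a large enough buffer masks everything else. This leaves open how much traffic is unavoidable with a given buffer, and how close their filter comes to it.

### B. The Order of the Buffer Matters

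**Example I.1.** Take the timed pattern "$\mathtt a\mathtt a^*\mathtt c$, with $\mathtt c$ less than one second after the first $\mathtt a$." Let $N=10$, and let an $\mathtt a$ arrive every $0.1$ seconds. There is no match. Yet each event can still become part of a match when it reaches the end of the buffer. Every sound FIFO filter therefore passes all events but the last nine.

Suppose instead that a full buffer gives up its *newest* event. Then events $1,\dots,9$ stay and event $10$ is passed. The nine stored events expire one by one and make room for events $11,\dots,19$. Only every tenth event is passed.

We prove that this rule cannot be improved. For the lower bound, each event has a *label*, which the pattern reads, and an $\ell$-bit *payload*, which it does not. In the driving logs of [1], for instance, the pattern concerns the throttle, while the analyst wants the vehicle's position during each match. We count payload traffic only. Events sent out of order also need sequence numbers, which we do not count.

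### C. Contribution

- We construct the *oldest-first filter*. For every pattern and input, it passes as few events as any sound filter with the same buffer (Thm. III.5).
- In the payload model, no error-free protocol with the same memory does better on any input. The bound degrades gradually if errors or spare memory bits are allowed (Thm. III.6).
- We find the exact worst-case loss of FIFO filtering (Thm. III.7). It is $2N-1$ for the filter of [1] on trim NFAs. For the best FIFO filter it is $N$, attained by one fixed one-clock pattern.
- For NFAs, the oldest-first filter has a controller with at most $(N+1)^{|S|}$ states, where $S$ is the state set. The bound in [1] is $O(2^{N|S|})$. For controllers that read only the incoming labels, we determine the optimal exponent of $N$ (Thm. III.8).
- A distributed setting is proposed as future work in [1]. We solve one version, in which $k$ arbitrarily interleaved streams share a buffer and control memory is unrestricted. The best ratio is the harmonic number $H_{\min(k,N)}$, even with coding (Thms. IV.2 and IV.3).

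### D. Organization

Notation is fixed in §II. A single stream is treated in §III and a shared buffer in §IV. Earlier work, including the techniques we borrow, is discussed in §V. The proofs of the theorems are in the appendix.

## II. Preliminaries

A *pattern* is a language $L\subseteq\Gamma^+$ over a set $\Gamma$ of labels. In the untimed setting $\Gamma$ is a finite alphabet $\Sigma$. In the timed setting $\Gamma=\Sigma\times\mathbb R_{>0}$, where the second component is the time since the previous event.

Let $w\in\Gamma^n$. A *match* is an interval $[i,j]$ whose factor $w[i,j]$ is in $L$. For timed words this is the notion in the soundness theorem [1, Thm. IV.8]. The union of the matches is the set $\mathrm{Cov}(w)$ of *covered* positions. The *live* positions at time $t$ are
$$A_t=\{\,i\le t\mid i\in \mathrm{Cov}(w[1,t]\,v)\text{ for some }v\in\Gamma^*\,\}\quad(t\le n),\qquad A_{n+1}=\mathrm{Cov}(w).$$
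A position $i\le t$ outside $A_t$ is *dead*, and it stays dead. For $t\le n$, the positions in $A_t\setminus\mathrm{Cov}(w[1,t])$ are *pending*.

**Lemma II.1.** Let $t\le n$.

(a) If $i$ is pending at time $t$ and $i\in A_{t'}$ with $t\le t'\le n+1$, then $[i,t]\subseteq A_{t'}$.

(b) There is a single word $v$ with $A_t\subseteq\mathrm{Cov}(w[1,t]\,v)$.

*Proof.* A match witnessing $i\in A_{t'}$ ends after $t$, because $i\notin\mathrm{Cov}(w[1,t])$. It therefore contains $[i,t]$. For (b), take a witness $v$ for the least pending position, or the empty word if nothing is pending. ∎

An NFA is *trim* if every state lies on an accepting run. A state is *inner* if it is reachable from the initial state $s_0$ by a nonempty word and some nonempty word is accepted from it.

We put $H_k=\sum_{r=1}^k1/r$. Entropy, mutual information and the binary entropy function, all in bits, are written $\mathbf H$, $\mathbf I$ and $h$. Since conditioning does not increase entropy,
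$$\mathbf I(X;\Pi\mid Y,Y')\ \ge\ \mathbf I(X;\Pi\mid Y)\qquad\text{if $X$ is independent of }(Y,Y').\tag{1}$$

## III. Optimal Filtering I: A Single Stream

### A. Problem Formulation

Event $t$ arrives in step $t$, and an end marker arrives in step $n+1$. Given an integer $B\ge0$, we put $B_t=B$ for $t\le n$ and $B_{n+1}=0$.

**Definition III.1 (filter).** In step $t$, a *filter of capacity $B$* may pass or mask any events it holds, including the new one. It retains at most $B_t$ events. Its decisions depend on the labels read so far, and possibly on random coins. It is *sound* if it always passes every covered position. A *FIFO filter with buffer size $N$* decides on event $i$ in step $\min(i+N-1,n+1)$.

The machines $\mathcal M_{\mathcal A,N}$ of [1], both timed and untimed, are sound FIFO filters with buffer size $N$. Their capacity is $N-1$, so $B=N-1$ is the comparison at equal buffer size.

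**Definition III.2 (optimum, ratio).** A set $P\subseteq[1,n]$ is *feasible* if $|A_t\setminus P|\le B_t$ for all $t\le n+1$. The least size of a feasible set is $\mathrm{opt}_B(w)$. The *ratio* of a filter against capacity $B$ is the infimum of those $\gamma$ for which it passes at most $\gamma\,\mathrm{opt}_B(w)+K$ events in expectation on every $w$, for some constant $K$.

A sound filter never masks a live event. If its capacity is $B$, it therefore passes a feasible set. Our lower bound concerns a much larger class of devices, which may compress payloads or send combinations of them.

**Definition III.3 (protocol).** Let $0\le\sigma\le\ell$ and $0\le\delta\le\frac12$. In a *$(B,\sigma,\delta)$-protocol*, the sensor keeps $B\ell+\sigma$ bits of memory between steps. In each step it computes a message, possibly empty, and its new memory from its old memory and the current payload. It may also consult, free of charge, all labels so far, all its earlier messages, and a random string $\rho$.

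The monitor is given $w$, $\rho$ and the sequence $\Pi$ of all $n+1$ messages. On every input it must output the payloads at $\mathrm{Cov}(w)$ with probability at least $1-\delta$. The *traffic* on $w$ is $T(w)=\mathbf H(\Pi\mid\rho)$, for payloads that are independent and uniform in $\{0,1\}^\ell$.

Every prefix-free encoding of $\Pi$ has expected length at least $T(w)$. Feedback is included in the model, since the sensor can compute any reply of the monitor by itself. A sound filter of capacity $B$ is a $(B,0,0)$-protocol, and its traffic is $\ell$ times the expected number of events passed.

### B. Construction of the Filter $\mathcal O_B$

**Definition III.4 (the oldest-first filter $\mathcal O_B$).** The filter holds a set $Z$ of events, initially empty. An event leaves $Z$ when it is passed or masked. Step $t\le n$ applies three rules.

1. Add $t$ to $Z$.
2. Pass the members of $Z\cap\mathrm{Cov}(w[1,t])$ and mask the members of $Z\setminus A_t$.
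3. If $|Z|=B+1$, pass $t$.

Step $n+1$ masks what remains.

If rule 3 applies, then rule 2 removed nothing, so $t$ is still in $Z$. Only dead events are masked, so the filter is sound.

The intuition comes from Lemma II.1(a). The filter cannot know whether a stored event will be needed. If it is needed, however, then so is every event that rule 3 turned away while it was stored. Keeping it has then cost nothing.

Like the filters of [1], $\mathcal O_B$ can be run with at most one output per step. Put passed events in a queue, and emit one whenever the queue is nonempty. After each step $t\le n$, the queue and $Z$ together hold at most $B$ events. Indeed, their total does not grow in a step with an output, and in any other step the queue is empty. Every match is thus delivered within $B$ steps of its end, with padding steps at the end of the input as in [1].

### C. Properties of the Filter $\mathcal O_B$

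**Theorem III.5 (instance optimality).** For every pattern, every $B\ge0$ and every $w$, the filter $\mathcal O_B$ passes exactly $\mathrm{opt}_B(w)$ events.

In particular, one more buffer cell never increases the traffic. The monotonicity theorem of [1] requires one buffer size to divide the other.

**Theorem III.6 (lower bound for protocols).** Put $\beta=(1-\delta)(\ell-\sigma)-h(\delta)$. For every pattern, every $(B,\sigma,\delta)$-protocol and every $w$,
$$T(w)\ \ge\ \beta\cdot\mathrm{opt}_B(w).$$
For $\sigma=\delta=0$, the right-hand side is the traffic of $\mathcal O_B$.

The protocol may be designed for the particular word $w$, provided that it is correct on all inputs.

We can now measure what FIFO filtering loses. Let $\mathcal F_N$ be the FIFO filter that passes $i$ exactly when $i\in A_{\min(i+N-1,n+1)}$. It is sound, and every sound FIFO filter with buffer size $N$ passes at least these events.

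**Theorem III.7 (the price of FIFO).** Let $1\le B<N$.

1. For every trim NFA $\mathcal A$, the filter $\mathcal M_{\mathcal A,N}$ of [1] passes at most $\frac{N+B}{N-B}\,\mathrm{opt}_B(w)$ events. One four-state automaton attains this ratio for all $N$ and $B$.
2. For every pattern, $\mathcal F_N$ passes at most $\frac{N}{N-B}\,\mathrm{opt}_B(w)$ events. The timed pattern of Example I.1 attains this ratio for all $N$ and $B$.
3. Let $B=N-1$ and $m\ge1$. The largest ratio of $\mathcal F_N$ over NFAs with at most $m$ inner states is $\min(N,m+1)$.

At equal buffer size, the first two ratios are $2N-1$ and $N$. Part 1 also gives a guarantee for the construction of [1]: with $N=2B$, it is within a factor of $3$ of every error-free protocol with $B\ell$ bits of memory.

The implementation in [1] separates the buffer from a finite automaton that operates it. We do the same. A *controller* is a deterministic finite automaton that reads the incoming labels and whose transitions carry buffer commands. In particular, the transition taken determines whether an event is passed in that step.

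**Theorem III.8 (control states).** For every NFA with $m$ inner states, $\mathcal O_B$ has a controller with at most $(B+2)^m$ states, operating a double-ended queue.

Conversely, for every $m\ge1$ there is an NFA with $m$ inner states with the following property. If a sound filter of capacity $B$ passes nothing whenever $\mathrm{opt}_B(w)=0$, then any controller for it has at least $\binom Bm$ states.

For a timed automaton, we do not claim that $\mathcal O_B$ is finite-state. One can follow [1] and first overapproximate the pattern by one-clock determinization [2]. The result is a finite automaton over pairs of a character and an interval, so Thm. III.8 applies. The resulting filter is sound for the original pattern, but it is optimal only for the overapproximation.

## IV. Optimal Filtering II: A Shared Buffer

### A. Problem Formulation

Consider a gateway that serves $k$ sensors with one buffer. The label set is a disjoint union $\Gamma_1\amalg\dots\amalg\Gamma_k$. Stream $s$ has its own pattern $L_s\subseteq\Gamma_s^+$, and every interleaving is a possible input. A position is covered if it is covered in the subsequence formed by its own stream. The other definitions of §II and §III-A are unchanged.

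Lemma II.1(a) now holds within each stream. Lemma II.1(b) holds as stated, by concatenating one continuation for each stream.

Let $<_t$ order the live positions of each stream at time $t$, with the pending ones before the covered ones and each group in order of arrival. Lemma II.1(a) gives
$$i<_tj,\quad t'\ge t,\quad i\in A_{t'}\quad\Longrightarrow\quad j\in A_{t'}.\tag{2}$$
The filter thus knows which event to give up in each stream. It does not know which stream to choose.

### B. Construction of the Token Filter

**Definition IV.1 (the token filter).** The filter creates *tokens* $1,2,\dots$ as it runs. Token $j$, born in step $t_j$, draws an independent uniform ordering $\pi_j$ of the streams. It ranks the positions of $A_{t_j}$ first by their stream, according to $\pi_j$. Within a stream it prefers $<_{t_j}$-greater positions. Step $t\le n+1$ is as follows.

1. The existing tokens choose afresh, in order of birth. The *options* $U_j(t)$ of token $j$ are the positions of $A_t\cap[1,t_j]$ that no earlier token has chosen in this step. The token chooses its favorite option, or is *idle* if it has none.
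2. While more than $B_t$ live positions are unchosen, a new token is born and chooses in the same way.
3. All chosen events still held are passed, and all dead events still held are masked.

At most $B_t$ events remain, and no live event is masked. The filter is therefore sound and has capacity $B$. Every covered position is chosen in step $n+1$, so covered events can also be passed at once without changing the total.

Each token accounts for one event that any sound filter must pass. It causes further traffic only when it runs out of options in a stream and moves to another.

### C. Properties of the Token Filter

Put $\kappa=\min(k,B+1)$. We place no bound on control memory in this section.

**Theorem IV.2 (upper bound).** For all patterns and every $w$, the token filter passes at most $H_\kappa\,\mathrm{opt}_B(w)$ events in expectation. With any fixed orderings $\pi_j$, it passes at most $\kappa\,\mathrm{opt}_B(w)$ events.

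**Theorem IV.3 (lower bound).** Let each stream have its own copy of the pattern $\mathtt a\mathtt b^*\mathtt c$, and assume that the number $\beta$ of Thm. III.6 is positive. If a $(B,\sigma,\delta)$-protocol satisfies $T(w)\le\gamma\beta\,\mathrm{opt}_B(w)+K$ for all $w$, with constants $\gamma,K\ge0$, then $\gamma\ge H_\kappa$. Moreover, every deterministic sound filter of capacity $B$ has ratio at least $\kappa$.

## V. Related Work

The filtering problem and the FIFO architecture are due to Waga and Hasuo [1]. We know of no earlier bound on the optimal traffic of a sound filter with a given buffer. Work on streaming pattern matching [3] and on monitoring timed automata [4] bounds the resources needed to *detect* matches. Monitoring over lossy streams [5] takes the losses as given and optimizes the monitor.

If the lifetimes of all events are known, finding a least feasible set is an interval scheduling problem. It is solved by the greedy rule of Faigle and Nawijn [6] and of Carlisle and Lloyd [7], a relative of Belady's paging rule [8]. Thm. III.5 shows that pattern matching lets a filter reach this offline optimum without knowing the lifetimes, or which events will be matched. The proof of Thm. III.6 is a cut-set argument, as used for coded caching [9], combined with the list form of Fano's inequality. The ratio $N/(N-B)$ has the form of the Sleator–Tarjan bound for paging [10].

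The closest work to §IV concerns $k$ processes that share a cache and know their own future requests. Barve, Grove and Vitter [11] prove a randomized ratio of $2H_{k-1}+2$, and a lower bound of $H_{k-1}$ for large caches. Bansal et al. [12] obtain ratio $k$ deterministically and $O(\log k)$ with randomization, in a weighted extension. Our deterministic bound is the analogue of theirs. Our randomized bounds, for the filtering problem, match exactly, and the lower bound allows coding. The nested option sets resemble the layers used in optimal randomized paging [13], [14]. The coupon-collector input is the standard one for paging lower bounds (see [15]), and the averaging over streams is a form of Han's inequality (see [16]).

## VI. Conclusions and Future Work

For events with payloads, the least traffic permitted by a given buffer is attained on every input by keeping the oldest pending events. At equal buffer size, the untimed filter of [1] for a trim NFA can be improved by a factor of $2N-1$ on some inputs, and never by more.

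These ratios are worst-case, and we have not measured the gain on automotive logs. Two theoretical questions remain. Without payloads, partial matches may be highly compressible, and the optimal traffic is a different quantity. For shared buffers, we do not know whether a finite controller can attain exactly $H_\kappa$ for NFA patterns.

## References

[1] M. Waga and I. Hasuo, "Moore-machine filtering for timed and untimed pattern matching," *IEEE TCAD*, 2018. arXiv:1810.09633.

[2] M. Krichen and S. Tripakis, "Conformance testing for real-time systems," *Formal Methods in System Design*, 2009.

[3] R. Clifford, M. Jalsenius, E. Porat and B. Sach, "Space lower bounds for online pattern matching," arXiv:1106.4412.

[4] A. Grez, F. Mazowiecki, M. Pilipczuk, G. Puppis and C. Riveros, "The monitoring problem for timed automata," arXiv:2002.07049.

[5] P. Kushwaha, R. Purandare and M. B. Dwyer, "Optimal runtime verification of finite state properties over lossy event streams," arXiv:2004.04214.

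[6] U. Faigle and W. M. Nawijn, "Note on scheduling intervals on-line," *Discrete Applied Mathematics*, 1995.

[7] M. C. Carlisle and E. L. Lloyd, "On the $k$-coloring of intervals," *Discrete Applied Mathematics*, 1995.

[8] L. A. Belady, "A study of replacement algorithms for a virtual-storage computer," *IBM Systems Journal*, 1966.

[9] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Information Theory*, 2014.

[10] D. D. Sleator and R. E. Tarjan, "Amortized efficiency of list update and paging rules," *Commun. ACM*, 1985.

[11] R. D. Barve, E. F. Grove and J. S. Vitter, "Application-controlled paging for a shared cache," *SIAM J. Computing*, 2000.

[12] N. Bansal, C. Coester, R. Kumar, M. Purohit and E. Vee, "Learning-augmented weighted paging," *SODA*, 2022. arXiv:2011.09076.

[13] L. A. McGeoch and D. D. Sleator, "A strongly competitive randomized paging algorithm," *Algorithmica*, 1991.

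[14] D. Achlioptas, M. Chrobak and J. Noga, "Competitive analysis of randomized paging algorithms," *Theoretical Computer Science*, 2000.

[15] A. Borodin and R. El-Yaniv, *Online Computation and Competitive Analysis*. Cambridge University Press, 1998.

[16] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

## Appendix: Omitted Proofs

Write $C=\mathrm{Cov}(w)$. A *certificate* is a family of pairwise disjoint sets $W_j\subseteq A_{\tau_j}$, with $\tau_j\le n+1$ and $|W_j|\ge B_{\tau_j}$. Its *value* is $\sum_j(|W_j|-B_{\tau_j})$. A feasible set contains at least $|W_j|-B_{\tau_j}$ elements of each $W_j$. Hence every certificate has value at most $\mathrm{opt}_B(w)$.

### A. Proof of Thm. III.5

Let $F$ be the set of passed positions outside $C$. The filter passes the feasible set $C\cup F$, so it suffices to find a certificate of value $|C|+|F|$.

Each $t\in F$ is passed by rule 3 in step $t$. Let $Z_t$ be the set $Z$ just before this happens. It consists of $B+1$ positions pending at time $t$, and its maximum is $t$.

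We have $Z_t\cap C=\emptyset$, since otherwise Lemma II.1(a) with $t'=n+1$ gives $t\in C$. We also have $Z_t\cap F=\{t\}$, since members of $F$ leave $Z$ in the step in which they arrive. Put
$$W_t=Z_t\cup\bigl(F\cap[\min Z_t,\,t]\bigr).$$
Then $W_t\subseteq A_t$ by Lemma II.1(a), the set $W_t$ is disjoint from $C$, and
$$|W_t|-B=|F\cap[\min Z_t,\,t]|.$$

If $F\neq\emptyset$, take $W_t$ for $t=\max F$. Continue with the largest element of $F$ below $\min Z_t$, and so on. The intervals $[\min Z_t,t]$ so obtained are disjoint and cover $F$. The chosen sets $W_t$, together with $C=A_{n+1}$, form the required certificate. ∎

### B. Proof of Thm. III.6

Let $X_W$ be the tuple of payloads at the positions in $W$, and let $\Pi_t$ consist of the first $t$ messages. The next lemma uses only Lemma II.1(b), so it also holds in the setting of §IV.

**Lemma A.1.** If $W\subseteq A_t$ and $d=|W|-B_t\ge1$, then $\mathbf I(X_W;\Pi_t\mid\rho)\ge\beta d$.

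*Proof.* Let $t\le n$, and take $v$ from Lemma II.1(b). Consider the input with labels $w[1,t]\,v$ whose payloads are $X_1,\dots,X_t$ followed by zeros. Its first $t$ steps are the same as on $w$. With probability at least $1-\delta$, the monitor's output on it includes the correct $X_W$.

That output is determined by $\Pi_t$, $\rho$ and the sensor's memory after step $t$. By trying all memory contents, we obtain from $(\Pi_t,\rho)$ a list of at most $2^{B_t\ell+\sigma}$ candidates. The list misses $X_W$ with some probability $e\le\delta$. For $t=n+1$, the monitor's output on $w$ gives such a list, of size one.

Conditioning on whether $X_W$ is in the list gives
$$\mathbf H(X_W\mid\Pi_t,\rho)\le h(e)+(1-e)(B_t\ell+\sigma)+e|W|\ell.$$
Subtracting this from $\mathbf H(X_W\mid\rho)=|W|\ell$, we get
$$\mathbf I(X_W;\Pi_t\mid\rho)\ \ge\ (1-e)(d\ell-\sigma)-h(e)\ \ge\ d\bigl((1-\delta)(\ell-\sigma)-h(\delta)\bigr).\qquad∎$$

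Take the certificate of value $\mathrm{opt}_B(w)$ from the previous proof, and drop any set that contributes zero. The tuples $X_{W_j}$ and $\rho$ are independent. By the chain rule, (1) and Lemma A.1,
$$T(w)\ \ge\ \mathbf I\bigl((X_{W_j})_j;\Pi\mid\rho\bigr)\ \ge\ \sum_j\mathbf I(X_{W_j};\Pi_{\tau_j}\mid\rho)\ \ge\ \beta\,\mathrm{opt}_B(w).\qquad∎$$

### C. Proof of Thm. III.7

The untimed examples use an automaton $\mathcal D_m$ over $\{\mathtt a,\mathtt b,\mathtt c,\mathtt d,\#\}$. It has initial state $s_0$, inner states $q_1,\dots,q_m$ and accepting state $f$. Its only transitions are
$$s_0\xrightarrow{\mathtt a}q_1,\qquad s_0\xrightarrow{\mathtt d}f,\qquad q_j\xrightarrow{\mathtt a}q_{j+1}\ (j<m),\qquad q_j\xrightarrow{\mathtt b,\mathtt d}q_j,\qquad q_j\xrightarrow{\mathtt c}f.$$
In the upper bounds, $P$ is a feasible set of size $\mathrm{opt}_B(w)$. Note that $C\subseteq P$.

**Part 1.** Call $[t-N+1,t]$ a *block* if $\mathcal A$ has a run from $s_0$ over $w[t-jN+1,t]$ for some $j\ge1$. By [1, Def. III.3], $\mathcal M_{\mathcal A,N}$ marks events for passing in two cases. It marks the whole buffer when a counter equals $N$, that is, at the end of a block. Otherwise it marks only a suffix of a match that has just ended. Since it is sound [1, Thm. III.7], it passes exactly the union of $C$ and the blocks.

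As $\mathcal A$ is trim, a block ending at $t$ lies in $A_t$. It thus has at most $B$ positions outside $P$ and at least $N-B$ in $P$. Take a minimal subfamily of blocks with the same union, say of size $J$. Among three intervals with a common point, one lies in the union of the other two. So each position lies in at most two of the $J$ blocks, and $J(N-B)\le2|P|$. The number of events passed is at most
$$|P|+JB\ \le\ \frac{N+B}{N-B}\,|P|.$$

For tightness, take $\mathcal D_2$ and
$$w=\bigl(\mathtt a\mathtt b^{B-1}\,\mathtt a\mathtt b^{N-B-1}\,\mathtt a\mathtt b^{B-1}\,\#\bigr)^r.$$
There is no match. Number the positions within a period from $1$. Then $[1,N]$ and $[B+1,N+B]$ are blocks, so $r(N+B)$ events are passed. Every live set lies within one of these blocks. Taking $[B+1,N]$ in each period therefore gives a feasible set of size $r(N-B)$. Now let $r\to\infty$.

**Part 2.** Suppose that $\mathcal F_N$ passes $i\notin C$. Then $t=i+N-1\le n$ and $i$ is pending at time $t$, so $[i,t]\subseteq A_t$. Choose this interval for the least such $i$, then for the least such $i$ beyond it, and so on. This gives $J$ disjoint intervals that contain all such $i$. Each has at least $N-B$ positions in $P$, so $J(N-B)\le|P|$. At most $|P|+JB\le\frac N{N-B}|P|$ events are passed.

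For tightness, take the pattern of Example I.1 and $w=(\mathtt a,1/N)^n$. For $t\le n$ we have $A_t=[\max(1,t-N+1),t]$, and $C=\emptyset$. So $\mathcal F_N$ passes $n-N+1$ events. The positions in any $N-B$ residue classes modulo $N$ form a feasible set, of size at most $(N-B)\lceil n/N\rceil$. Now let $n\to\infty$.

**Part 3.** The bound $N$ follows from part 2. For the bound $m+1$, call an interval $[p,e]$ *open* if $w[p,e]$ is a proper prefix of a word in $L$. An open interval $[p,e]$ lies in $A_e$.

Each position $t$ lies in at most $m$ inclusion-maximal open intervals. To see this, fix for each such interval a run over it that a nonempty word extends to acceptance. Its state after position $t$ is inner. Suppose that two maximal intervals $[p,e]$ and $[p',e']$, with $p<p'$ and hence $e<e'$, share this state. Splicing their runs shows that $[p,e']$ is open, which contradicts maximality.

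If $\mathcal F_N$ passes $i\notin C$, then $[i,i+B]$ lies in a maximal open interval $I$. For a given $I$, there are at most $\max(0,|I|-B)\le|I\cap P|$ such positions $i$. Summing over $I$, at most $|C|+m|P|\le(m+1)|P|$ events are passed.

For tightness we may assume $m\le N-1$, since for larger $m$ we can use $\mathcal D_{N-1}$. Take $\mathcal D_m$ and $w=(\mathtt a^m\mathtt d\,\mathtt b^{N-m-1})^r$. A run starting on an $\mathtt a$ spans exactly $N$ positions, unless $w$ ends first. Hence $\mathcal F_N$ passes every $\mathtt a$ and $\mathtt d$ in the first $r-1$ periods, at least $(m+1)(r-1)$ events.

The set $C$ consists of the $r$ occurrences of $\mathtt d$. At any time the pending positions are among the last $N$, and any $N$ consecutive positions include a $\mathtt d$. So $C$ is feasible and $\mathrm{opt}_{N-1}(w)=r$. ∎

### D. Proof of Thm. III.8

**Upper bound.** After step $t$, the controller stores a value $\nu(q)\in\{-\infty,0,\dots,B\}$ for each inner state $q$. Let $p\le t$ be least such that some run over $w[p,t]$ leads from $s_0$ to $q$. Then $\nu(q)=|Z\cap[p,t]|$. If there is no such $p$, as is the case initially, then $\nu(q)=-\infty$.

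On the next label $a$, compute for each inner or accepting state $q'$
$$\nu'(q')=1+\max\Bigl(\{\nu(q)\mid q\text{ inner},\ q\xrightarrow{a}q'\}\cup\{0\mid s_0\xrightarrow{a}q'\}\Bigr),$$
where $\max\emptyset=-\infty$. This is the correct count after rule 1, because the penultimate state of a run of length at least two ending in $q'$ is inner. The remaining rules are carried out as follows.

- Let $j$ be the maximum of $0$ and the values at accepting states. The events held before this step were pending, so those now covered are exactly the newest $j$ in $Z$. Pass them, and replace each finite value $x$ by $\max(x-j,0)$.
- Let $j'$ be the maximum of $0$ and the new values at inner states. Of the remaining events, exactly the newest $j'$ are live. Mask the others.
- If $j'=B+1$, pass the newest event. In this case $j=0$, and that event is counted in every finite value. Decrease each finite value by one.

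This restores the invariant. The commands depend only on $\nu$ and $a$, and they act on the two ends of $Z$.

**Lower bound.** Take $\mathcal D_m$. There are $\binom Bm$ tuples $x$ of $m$ positive integers with sum at most $B$. For each, put $u_x=\mathtt a\mathtt b^{x_1-1}\cdots\mathtt a\mathtt b^{x_m-1}$. We have $\mathrm{opt}_B(u_x)=0$, so nothing is passed while $u_x$ is read.

Distinct tuples $x,x'$ differ in some suffix sum, say
$$y=x_j+\dots+x_m\ <\ x'_j+\dots+x'_m=y'.$$
Let $v=\mathtt a^{j-1}\mathtt b^{B-y-j+1}$. The exponent is nonnegative, since $y+j-1\le B$. Each $\mathtt a$ in $v$ adds one live position and kills the oldest surviving factor $\mathtt a\mathtt b^*$.

On $u_xv$, there is no match and there are never more than $B$ live positions. So nothing is passed. After $u_{x'}v$ there are $B+y'-y>B$ live positions, so something is passed while $v$ is read. The controller is therefore in different states after $u_x$ and $u_{x'}$. ∎

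### E. Proof of Thm. IV.2

Fix $w$.

*Step 1: birth times do not depend on the orderings.* The tokens before $j$ choose within $A_t\cap[1,t_j]$. Hence $|U_j(t)|$ equals $|A_t\cap[1,t_j]|$ minus the number of those tokens that are not idle. By induction on $t$ and $j$, both idleness and births are determined by $w$.

*Step 2: options only shrink.* Let $U_j(t)^-$ be $U_j(t)$ without the favorite of token $j$, with $\emptyset^-=\emptyset$. Removing the favorite under a fixed ranking preserves inclusion between sets. We have $U_1(t)=A_t\cap[1,t_1]$ and
$$U_{j+1}(t)=U_j(t)^-\cup\bigl(A_t\cap(t_j,t_{j+1}]\bigr).$$
Dead positions stay dead. So induction on $j$ gives $U_j(t+1)\subseteq U_j(t)$ for $t_j\le t\le n$.

If there are $J$ tokens after step $t$, the unchosen live positions form the set $U_J(t)^-\cup(A_t\cap(t_J,t])$, or $A_t$ if $J=0$. In step $t+1$ this set can gain only the newly arrived position. This has three consequences:

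- A chosen position remains chosen, by some token, as long as it is live.
- At most one token is born in each step $t\le n$.
- Each token has at most $B+1$ options at birth, and these lie in at most $\kappa$ streams.

*Step 3: there are at most $\mathrm{opt}_B(w)$ tokens.* Let $J$ be the last token and $t=t_J$. At the end of step $t$, exactly $B_t$ live positions are unchosen. Let $i<J$ be the last token that is idle in this step. If there is none, put $i=0$ and $t_0=0$.

All of $A_t\cap[1,t_i]$ is chosen by tokens before $i$, and those tokens choose nothing else. Therefore $W=A_t\cap(t_i,t]$ consists of the $B_t$ unchosen positions and the choices of tokens $i+1,\dots,J$. Thus $|W|-B_t=J-i$.

No token is idle at birth, so $t_i<t$. If $i>0$, then token $i$ is the only one born in step $t_i$, and we repeat the argument with $i$ in place of $J$. The resulting sets lie in disjoint intervals. They form a certificate whose value is the number of tokens.

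*Step 4: charging.* Let $x$ be a passed position, in stream $s$. Let $t\le n+1$ be the last time at which $x$ is live. By Step 2, some token $j$ chooses $x$ in step $t$. Charge $x$ to the pair $(j,s)$.

The position $x$ is the $<_{t_j}$-greatest member of $U_j(t)$ in stream $s$. If $t\le n$, then $x$ is dead at time $t+1$. By (2), so are all other members of $U_j(t)$ in that stream. By Step 2, token $j$ never chooses from stream $s$ again. Each pair is therefore charged at most once, and only if the token chooses from that stream at some time. With Steps 2 and 3, this gives the bound $\kappa\,\mathrm{opt}_B(w)$.

For the expectation, condition on $\pi_1,\dots,\pi_{j-1}$. This fixes all the sets $U_j(t)$, and $\pi_j$ remains uniform. The set of streams that meet $U_j(t)$ shrinks as $t$ grows. List the streams that meet $U_j(t_j)$ so that each of these sets is an initial segment of the list. Token $j$ chooses from the $r$-th stream only if $\pi_j$ prefers it to the $r-1$ streams before it, which has probability $1/r$. The expected charge to each token is thus at most $H_\kappa$. Steps 1 and 3 complete the proof. ∎

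### F. Proof of Thm. IV.3

Use $\kappa$ of the streams, and fix positive integers $g_1,\dots,g_\kappa$ with sum $B+1$. A *burst* of stream $s$ is its copy of $\mathtt a\mathtt b^{g_s-1}$. Round $0$ consists of one burst of each stream. Round $r=1,\dots,R$ consists of one burst of a stream $s_r$, which kills the previous burst of that stream.

There is no match. At the end of each round, the live positions are the $B+1$ positions of the latest bursts. During a round, the live set is contained in the live set at the end of that round. Hence a set is feasible exactly when it meets the live set at the end of every round.

*The optimum.* Whenever a round ends with no selected position live, select a position of the live burst that will survive longest. The next selection is needed only when all $\kappa$ streams have appeared again. Thus $\mathrm{opt}_B(w)\le1+R/\kappa$ always.

Now let the $s_r$ be independent and uniform. The gaps between selections are independent coupon-collector times with mean $\kappa H_\kappa$. The elementary renewal theorem gives
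$$\mathbb E\,\mathrm{opt}_B(w)\le(1+o(1))\,\frac R{\kappa H_\kappa}\qquad(R\to\infty).\tag{3}$$

*Protocols.* Fix $w$ for the moment. Let $Y_{r,s}$ be the payloads of the burst of stream $s$ that is live after round $r$. Let $Y_{r,-s}$ be those of the other live bursts, and let $\Pi^{(r)}$ be the messages sent through round $r$. Put
$$\iota_{r,s}=\mathbf I\bigl(Y_{r,s};\Pi^{(r)}\bigm|Y_{r,-s},\rho\bigr).$$
This number depends on $w$ only through $s_1,\dots,s_r$. The chain rule, (1) and Lemma A.1 with $d=1$ give
$$\sum_{s=1}^{\kappa}\iota_{r,s}\ \ge\ \mathbf I\bigl(Y_{r,1},\dots,Y_{r,\kappa};\Pi^{(r)}\bigm|\rho\bigr)\ \ge\ \beta.$$

Next, $T(w)$ is at least the mutual information, given $\rho$, between $\Pi$ and all the payloads. Expand this by the chain rule. Take first the bursts still live after round $R$, and then the others in reverse order of death. The burst killed in round $r+1$ then comes after all other bursts that are live after round $r$. By (1), its term is at least $\iota_{r,s_{r+1}}$. Hence
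$$T(w)\ \ge\ \sum_{r=0}^{R-1}\iota_{r,s_{r+1}}.$$
Since $s_{r+1}$ is uniform and independent of $s_1,\dots,s_r$, we obtain $\mathbb E\,T(w)\ge R\beta/\kappa$. Comparing this with (3) and letting $R\to\infty$ gives $\gamma\ge H_\kappa$.

*Deterministic filters.* After each round, a sound filter has already passed at least one of the $B+1$ live positions. Let the next round kill a burst that contains such a position. The filter then passes at least $R$ distinct events, while $\mathrm{opt}_B(w)\le1+R/\kappa$. ∎
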